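# A Sharp Threshold for Resilient Consensus on Random Voronoi Communication Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots running W-MSR consensus can reject non-cooperative team members only if their communication graph is sufficiently robust. Saulnier, Zhou, Pappas and Kumar proposed raising the robustness of the Voronoi communication graph by linking robots up to $K$ hops apart. In this paper, we determine how much this method gives for $N$ robots placed independently and uniformly in a square, with probability tending to one as $N\to\infty$. Let $\Lambda=\ln N/\ln\ln N$ and fix a small $\varepsilon>0$. For $K\le(\frac16-\varepsilon)\Lambda$, W-MSR can be guaranteed to reject at most $3K/2$ non-cooperative robots, and this is asymptotically exact when $K\to\infty$. For $K\ge(\frac16+\varepsilon)\Lambda$, the number has order $\min\{K^2,N\}$. Resilience therefore jumps from linear to quadratic in $K$ at $\Lambda/6$ hops.

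## I. Introduction

Large robot teams use consensus to agree on shared quantities, and one member that ignores the protocol can mislead all the others. The W-MSR algorithm of LeBlanc *et al.* [2] prevents this when the communication graph is sufficiently robust. Since robustness is coNP-complete to verify [3], it is useful to know which graphs have it automatically. Known examples include triangular networks built one robot at a time [4] and lattice formations [5]. Robustness has also been analyzed for Erdős–Rényi, one-dimensional geometric and preferential attachment random graphs [3].

The closest work to ours is that of Saulnier *et al.* [1]. They prove that the Voronoi communication graph is $(2,2)$-robust and that its two-hop extension is $(3,3)$-robust. Their simulations suggest that $K$ hops give $(K+1,K+1)$-robustness. Uniformly random formations often did much better than this. However, those experiments stopped at 19 robots, and with four hops almost all of the sampled graphs were complete. This leaves open what the method achieves for a large random team.

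One might expect robustness of order $K^2$, which is the number of robots within $K$ hops in a lattice. We show that for uniformly random robots in a square this fails until $K$ reaches $\frac16\ln N/\ln\ln N$, and holds immediately afterwards. The obstruction is a robot enclosed by many nested Delaunay triangles. We construct such a configuration, and then prove that no other way of enclosing a robot gives a larger threshold.

The scale $\ln N/\ln\ln N$ is known from the *maximum* degree of the Poisson–Delaunay graph. Bern *et al.* [6] found its order, and Bonnet and Chenavier [7] found the constant $1/2$. Our problem concerns the *smallest* $K$-hop neighborhoods, and robustness further requires control of all pairs of vertex sets. Pimentel [8] proved exponential tail bounds comparing hop distance with Euclidean distance, and two of our auxiliary estimates are of this type. Applied to all robots at once, such bounds leave an error of order $\ln N$ hops, which exceeds the threshold. Our main step is a sharper bound, obtained from Valtr's formula for random points in convex position [9].

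## II. Background

In W-MSR with parameter $F$, each cooperative robot discards up to $F$ of the highest received values above its own and up to $F$ of the lowest below its own. It then averages its value with those that remain. A non-cooperative robot broadcasts arbitrary values.

**Definition 1** ([2]). For a vertex set $\mathcal S$, let $\mathcal X^r_{\mathcal S}$ be the set of its members with at least $r$ neighbors outside $\mathcal S$. A graph is *$(r,s)$-robust* if all disjoint nonempty $\mathcal S_1,\mathcal S_2$ satisfy
$$\mathcal X^r_{\mathcal S_1}=\mathcal S_1,\qquad\text{or}\qquad \mathcal X^r_{\mathcal S_2}=\mathcal S_2,\qquad\text{or}\qquad|\mathcal X^r_{\mathcal S_1}|+|\mathcal X^r_{\mathcal S_2}|\ge s.$$
It is *$r$-robust* if it is $(r,1)$-robust.

On a fixed graph, W-MSR guarantees agreement within the range of the cooperative initial values against any $F$ non-cooperative robots (the *$F$-global* threat) exactly when the graph is $(F+1,F+1)$-robust. If there are at most $F$ in each cooperative robot's neighborhood (the *$F$-local* threat), then $(2F+1)$-robustness suffices [2].

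We place $N$ robots independently and uniformly in a square $\mathcal W$. Let $\mathcal G_\Delta$ be their Delaunay triangulation. Hops are always counted in $\mathcal G_\Delta$, and $\mathcal G_{\Delta K}$ joins robots at most $K$ hops apart. Let $r_K$ be the largest $r$ for which $\mathcal G_{\Delta K}$ is $r$-robust, and $F_K$ the largest $F$ for which it is $(F+1,F+1)$-robust. The following relations are standard [2].

**Lemma 1.** *If $\mathcal G_{\Delta K}$ has minimum degree $\delta$, then $r_K\le\delta$ and $\lfloor(r_K-1)/2\rfloor\le F_K\le\delta/2$.*

*Proof.* Let $v$ have degree $\delta\geq 1$. The set $\{v\}$ and its complement violate $(\delta+1)$-robustness. For $F=\lfloor\delta/2\rfloor+1$, the set consisting of $v$ and $F-1$ of its neighbors, together with its complement, violates $(F+1,F+1)$-robustness. Finally, for any $F$, if $\mathcal S_1,\mathcal S_2$ violate $(F+1,F+1)$-robustness, then the sets $\mathcal S_i\setminus\mathcal X^{F+1}_{\mathcal S_i}$ violate $(2F+1)$-robustness. ∎

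Throughout,
$$\lambda=\ln\ln N,\qquad \Lambda=\frac{\ln N}{\lambda},$$
and *whp* means with probability tending to one as $N\to\infty$. The letters $c,C$ denote positive absolute constants that may change between uses, and $B(x,t)$ is an open disk.

Scaling does not change $\mathcal G_\Delta$, so we take $\mathcal W=[0,L]^2$ with density $N/L^2\in[1,2]$. A fixed region $Y\subseteq\mathcal W$ of area $|Y|$ then satisfies
$$\Pr(Y\text{ is empty})\le e^{-|Y|},\qquad \Pr(Y\text{ holds at least }k\text{ robots})\le\frac{(2|Y|)^k}{k!}.\tag{1}$$

The *cell* of a robot is its closed Voronoi cell intersected with $\mathcal W$. Almost surely, two cells that meet share a segment, and their robots are adjacent in $\mathcal G_\Delta$. Hence the robots whose cells meet a connected subset of $\mathcal W$ induce a connected subgraph.

## III. Resilient Consensus for Random Voronoi Graphs

We first show that a large random team contains a robot that gains at most three neighbors per hop.

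**Theorem 1.** *Fix $\varepsilon\in(0,\frac16)$. Whp some robot has at most $3K$ neighbors in $\mathcal G_{\Delta K}$ for every $1\le K\le(\frac16-\varepsilon)\Lambda$. For all these $K$,*
$$r_K\le3K,\qquad F_K\le 3K/2.$$

*Proof.* Let $n=\lfloor(\frac16-\varepsilon)\Lambda\rfloor$ and $t_i=1+i/n$ for $1\le i\le n$. Let $e_0,e_1,e_2$ be unit vectors at mutual angles $120^\circ$. The *targets* are the disk $B(0,\frac1{10})$ and the $3n$ rectangles
$$Y_{ij}=\Big\{te_j+ye_j^\perp:\ |t-t_i|\le\frac1{100n},\ |y|\le\frac1{100n^2}\Big\}.$$
Suppose that each target holds exactly one robot and $B(0,8)$ holds no others. Call these robots $v$ and $p_{ij}$.

Fix $i$ and $j\ne j'$, and put $\phi(x)=\|x-2t_i(e_j+e_{j'})\|^2-3t_i^2$. Then
$$\phi(te_j+ye_j^\perp)=(t-t_i)^2+y^2\pm2\sqrt3\,t_iy,$$
and likewise for $j'$. On the targets along these two rays, the last two terms total at most $0.07/n^2$ in absolute value. On the other targets and outside $B(0,8)$, we have $\phi>\frac12$. So the disk $\{\phi<1/(2n^2)\}$ contains $p_{ij}$, $p_{ij'}$ and no other robot. It can be shrunk to an empty disk with both robots on its boundary, so they are Delaunay neighbors.

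Thus $T_i=p_{i0}p_{i1}p_{i2}$ is a cycle of $\mathcal G_\Delta$. The sides of consecutive ideal triangles, with vertices $t_ie_j$, are $1/(2n)$ apart, and each $p_{ij}$ is within $1/(50n)$ of $t_ie_j$. The triangles $T_1,\dots,T_n$ are therefore strictly nested around $v$. By planarity, a path from $v$ to a robot outside $T_K$ visits each of $T_1,\dots,T_K$ and has more than $K$ edges. Hence $v$ has at most $3K$ neighbors in $\mathcal G_{\Delta K}$.

To find this pattern, enlarge it by the factor $\sqrt n$, so that each rectangle has area $c/n^2$. For a Poisson process on $\mathcal W$ with mean $N$, a given translate inside $\mathcal W$ occurs with probability at least
$$(c/n^2)^{3n}e^{-Cn}=e^{-6n\ln n-O(n)}\ge N^{-1+6\varepsilon-o(1)}.$$
There are at least $cN/n$ translates with disjoint disks, and they occur independently. For large $N$, the probability that none occurs is at most $\exp(-N^{5\varepsilon})$. Conditioning on exactly $N$ points multiplies this by $O(\sqrt N)$. Lemma 1 completes the proof. ∎

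This limitation ends exactly where the construction stops working.

**Theorem 2.** *Fix $\varepsilon\in(0,\frac16)$. Whp, for every $K\ge(\frac16+\varepsilon)\Lambda$, both $r_K$ and $F_K$ lie between*
$$c\,\varepsilon^2\min\{K^2,N\}\qquad\text{and}\qquad C\min\{K^2,N\}.$$

The factors $3$ and $3/2$ in Theorem 1 are also asymptotically exact.

**Theorem 3.** *If $K=K(N)\to\infty$ and $K\le\Lambda$, then whp $r_K\ge(3-o(1))K$ and $F_K\ge(\frac32-o(1))K$.*

Theorems 2 and 3 are proved in Appendices A and B. With Theorem 1, they determine how many hops a given threat requires.

**Corollary 3.1.** *Let $F=F(N)\to\infty$, and let $K^*$ be the least $K$ for which $\mathcal G_{\Delta K}$ is $(F+1,F+1)$-robust. Whp,*
$$K^*=\begin{cases}(1+o(1))\min\{2F/3,\ \Lambda/6\}&\text{if }F=o(\Lambda^2),\\[2pt] \Theta(\sqrt F)&\text{if }F=\Omega(\Lambda^2)\text{ and }F\le cN.\end{cases}$$
*The same holds for the least $K$ that gives $(2F+1)$-robustness.*

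*Proof.* By Lemma 1, it suffices to prove the lower bounds for the first property and the upper bounds for the second. Theorem 1 gives $K^*\ge\min\{2F/3,(\frac16-\varepsilon)\Lambda\}$.

If $F=o(\Lambda^2)$, then $\lceil(\frac16+\varepsilon)\Lambda\rceil$ hops suffice by Theorem 2. If also $2F/3\le\Lambda/6$, then $\lceil(1+\varepsilon)2F/3\rceil$ hops suffice by Theorem 3. Since $\varepsilon$ is arbitrary, the first case follows.

In the second case, Theorem 2 shows that $O(\sqrt F)$ hops suffice. Also $K^*\ge\Lambda/7$, so Theorem 2 applies to $2K^*$ and gives $F\le F_{2K^*}\le C(K^*)^2$. ∎

## IV. Examples

### A. A Fixed Number of Hops

In the experiments of [1, Table I], with 10 to 19 robots in random rectangles, 18% of the two-hop graphs were $(5,5)$-robust and 64% of the three-hop graphs were $(6,6)$-robust. For large teams in a square, Theorem 1 gives $F_2\le3$ and $F_3\le4$ whp. Both probabilities therefore tend to zero.

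### B. A Growing Threat

By Corollary 3.1, rejecting $\Lambda/4$ non-cooperative robots whp takes $(1+o(1))\Lambda/6$ hops. Rejecting $(\ln N)^{1.9}$ of them takes asymptotically the same number. Almost all of these hops are spent leaving the deepest enclosure.

## V. Conclusions

For large uniformly random teams in a square, the resilience of the $K$-hop Voronoi graph is at most $3K/2$ below a sharp threshold at $\frac16\ln N/\ln\ln N$ hops. Above the threshold it has order $\min\{K^2,N\}$. These statements are asymptotic. Since $\Lambda$ grows very slowly, the threshold should not be used as a numerical rule for small teams.

It would be useful to find the width of the transition and the corresponding threshold in three dimensions. Since the obstruction is local, another direction is to let each robot choose its own number of hops.

## Appendix A. Proof: Quadratic Robustness Above the Threshold

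We build a grid of short paths, show that every robot reaches it within $(\frac16+\varepsilon)\Lambda$ hops, and deduce robustness. Set
$$D=3\lceil\sqrt{\ln N}\rceil,\qquad m=\lceil\lambda^2\rceil,\qquad\rho=5Dm.$$
Let $w$ be the least multiple of $3Dm$ that is at least $\ln N/\lambda^2$, and take $L=w\lfloor\sqrt N/w\rfloor$. Then $\rho=o(w)$, $w=o(\Lambda)$, $mw\sim\ln N$ and $\rho^2=O(\lambda^4\ln N)$.

Applying (1) to coverings by squares shows that the following hold whp.

- **(E1)** Every point of $\mathcal W$ is within distance $D$ of a robot.
- **(E2)** Every disk of radius $2\rho$ holds $O(\rho^2)$ robots.
- **(E3)** Every $x\in\mathcal W$ within $3\rho$ of a corner is within $\lambda$ of a robot, and $B(x,2\lambda)$ holds at most $\lambda^3$ robots.

For (E3), the union bound has $e^{O(\lambda)}$ terms, each at most $e^{-c\lambda^2}$.

### A. A Grid of Short Paths

A *track* is a horizontal or vertical segment in $\mathcal W$ with integer endpoints and length at most $2w$. It is *light* if it meets at most $C_0w$ cells, where $C_0$ is a large constant. A *bundle* consists of $m$ tracks, obtained from one of them by perpendicular shifts $0,3D,\dots,3(m-1)D$.

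**Lemma 2.** *Whp at least three quarters of the tracks in every bundle are light.*

*Proof.* Fix a bundle, say a horizontal one. Let $Z$ be its set of integer points, so $|Z|\le3\ln N$. For $z\in Z$, let $R_z$ be the distance to the nearest robot, rounded down. Under (E1), $R_z\le D$.

The rectangles of width $1$ and height $R_z$ centered at the points $z$ are empty and have disjoint interiors. At least a quarter of each lies in $\mathcal W$. So a given vector $(R_z)\in\{0,\dots,D\}^Z$ has probability at most $e^{-\sum R_z/4}$. The vectors with $\sum R_z>80\ln N$ have total probability at most
$$N^{-10}\Big(\sum_{R\ge0}e^{-R/8}\Big)^{|Z|}\le N^{-10}\,9^{3\ln N}\le N^{-3}.$$
There are at most $2^{83\ln N}\le N^{58}$ other vectors.

Every point of the bundle is within $\frac12$ of some $z\in Z$. A robot whose cell meets the bundle therefore lies in one of the annuli $R_z\le\|x-z\|<R_z+2$. For each remaining vector, these annuli have total area $O(\ln N)$. By (1), they hold more than $C\ln N$ robots with probability at most $N^{-61}$, if $C$ is large.

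There are $O(Nw)$ bundles, so whp each meets at most $C\ln N\le Cmw$ cells. By (E1), no cell meets two tracks of one bundle. Take $C_0=4C$. ∎

Divide $\mathcal W$ into *boxes* of side $w$. A *crossing* of a box is a light track of length $w$ joining two opposite sides. A robot is *anchored* in a box if its cell meets a crossing of that box. Put $h=3C_0w=o(\Lambda)$.

**Lemma 3.** *Whp the following hold.*

1. *Robots anchored in two boxes that are $k\geq 0$ horizontal or vertical steps apart are within $(k+1)h$ hops.*
2. *There are pairwise disjoint sets $\mathcal A_\beta$, one for each box $\beta$, each consisting of at least $w^2/36$ robots anchored in $\beta$.*
3. *Every curve in $\mathcal W$ whose endpoints are at least $\rho$ apart meets a crossing.*

*Proof.* (1) By Lemma 2, each box has crossings in both directions. Any two crossings of a box, with a third if necessary, form a connected set meeting at most $h$ cells. Two adjacent boxes are spanned by a light track of length $2w$, so some robot is anchored in both.

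(2) Consider the $w^2/9$ points of $(3\mathbb Z)^2$ in a box, excluding its top and right sides. Their rows split into bundles, so at least three quarters of the points lie on crossings. Call a point *occupied* if there is a robot at distance less than $3/2$ from it. The disks of this radius are disjoint, and each has area greater than $1.7$ in $\mathcal W$. The probability that at least half the points are unoccupied is at most $(2e^{-0.85})^{w^2/9}=o(1/N)$.

So whp every box has at least $w^2/36$ occupied points on crossings. Let $\mathcal A_\beta$ consist of their nearest robots. Distinct occupied points have distinct nearest robots.

(3) Stop the curve when it first reaches distance $\rho$ from its start. Its extent in one coordinate, say the vertical one, is at least $\rho/\sqrt2>3Dm+1$. It lies within two adjacent columns of boxes, so it meets every track of some horizontal bundle spanning those columns. One of these tracks is light, and both its halves are crossings. ∎

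### B. Every Robot Reaches the Grid

For a robot $v$, let $U_0$ be its cell, and let $U_{k+1}$ be the union of all cells meeting $U_k$. The cells added at this step form *layer* $k+1$. The robots in $U_k$ are within $k$ hops of $v$. Since meeting cells share a segment, the interior of $U_k$ is connected and dense in $U_k$.

**Lemma 4.** *Fix $\varepsilon>0$ and let $n=\lceil(\frac16+\varepsilon)\Lambda\rceil$. Whp no robot $v$ has $U_n\subseteq B(v,\rho)$.*

We use Valtr's theorem [9]: $j$ independent uniform points in a parallelogram are in convex position with probability
$$\left(\frac1{j!}\binom{2j-2}{j-1}\right)^2\le\frac{16^j}{(j!)^2}.\tag{2}$$
The idea is to find a few lines that meet three cells in almost every layer. By (2), each such cell will cost a factor $n^{-2+o(1)}$ in probability, matching the construction in Theorem 1.

*Proof.* Assume (E2) and (E3), and suppose that $U_n\subseteq B(v,\rho)$.

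If $v$ is within $2\rho$ of a corner, then by (E3) a segment of length $\rho$ from $v$ toward the center meets at most $\rho\lambda^3=o(\Lambda)$ cells. It then lies in $U_n$, a contradiction. So $B(v,\rho)$ meets at most one side of $\mathcal W$. If it meets one, we call the closed half-plane beyond that side the *dummy cell*.

Let $z$ be an integer point nearest to $v$. Put $B^*=B(z,2\rho)$ and $Q_k=\operatorname{conv}U_k$.

*Step 1: Grouping the layers.* Let $\tau=e^{-\lambda^2}$ and $k_0=\lceil\Lambda/\sqrt\lambda\rceil$. If a convex set of area less than $\tau$ holds $k_0$ robots, they all lie in a rectangle of area $4\tau$ determined by the two farthest apart. The probability that this happens anywhere is at most $N^2(8\tau)^{k_0-2}=o(1)$. Every layer up to $n$ is nonempty, so we may assume that $|Q_k|\ge\tau$ for $k\ge k_0$.

Group the indices $k_0\le k\le n$ by the value of $\lfloor\log_2|Q_k|\rfloor$. This gives $O(\lambda^2)$ intervals.

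Let $Q$ be the first hull of a group. A largest triangle in $Q$ has area at least $|Q|/4$, so $Q$ contains a rectangle of area at least $|Q|/8$. Its sides are at least $\tau/(16\rho)$. Shrink it by half about its center, and round its center coordinates, angle and side lengths to multiples of $\tau^2$. Rounding moves the vertices by $O(\rho\tau^2)=o(\tau/\rho)$. We obtain a rectangle $P\subseteq Q$ with $|P|\ge|Q|/40$, from a family of $e^{O(\lambda^2)}$ rectangles that depends only on $z$ and $N$.

Let $a\ge b$ be the half-lengths of the sides of $P$. Choose affine *normalized coordinates* in which $P=[-1,1]^2$. Every hull in the group contains $P$ and has normalized area at most $320$. A point with a coordinate of absolute value $t$ spans a triangle of area $t$ with one of the two axes of $P$. Hence all these hulls lie in
$$R=[-320,320]^2.$$

*Step 2: Choosing lines.* In the normalized coordinates of each group, take $10^4$ equally spaced line directions, including that of the side of $P$ with half-length $b$. Lines in that direction are called *short*. For each direction we choose two lines, with signed distances from the origin in $[\frac14,\frac34]$ and $[-\frac34,-\frac14]$.

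To choose each line, divide its range into $H=\lceil\lambda^8\rceil$ equal strips. Take the midline of a strip holding the fewest robots of $B^*$, and call those robots *spoiled*. By (E2), the number of spoiled robots over all groups is $O(\lambda^2\rho^2/H)=o(\Lambda)$. The lines of a group have three properties.

- **(L1)** Each passes through the interior of $P$.
- **(L2)** An unspoiled robot of $B^*$ has Euclidean distance at least $b/(4H)$ from each line, and at least $a/(4H)$ from each short line.
- **(L3)** For every line $\mu$, some chosen line misses $\mu\cap R$.

For (L3), work in normalized coordinates and take the direction nearest to that of $\mu$. The angle between them is less than $1/5000$. The two chosen lines in that direction are at least $\frac12$ apart, while $R$ has diameter less than $1000$. So $\mu$ cannot meet both within $R$.

*Step 3: Three cells per layer.* Call layer $k+1$ *usable* if $k$ and $k+1$ are in the same group and the layer has no spoiled robot. There are $n-o(\Lambda)$ usable layers. Fix one.

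By (L1), every line $\ell$ of its group has points of $U_k$ strictly on both sides, so it meets the interior of $U_k$. Consider the two extreme points of $\ell\cap U_k$. Following $\ell$ just beyond either point shows that the point lies in a cell of layer $k+1$ or in the dummy cell. Choose such an *end cell* at each extreme point. The two end cells are distinct, since each is convex and avoids the interior of $U_k$.

Let $A,A'$ be the end cells of a short line $\ell_0$. They have disjoint interiors, so some line $\mu$ weakly separates them. By (L3), there is a chosen line $\ell$ for which $\ell\cap R$ lies strictly on one side of $\mu$. This segment misses $A$ or $A'$. So one of the two end cells of $\ell$ is a third cell $A''$.

Assign the robots of $A,A'$ to $\ell_0$ and the robot of $A''$ to $\ell$, omitting the dummy cell if it occurs. The assigned robots lie in $Q_{k+1}\subseteq R$. Each usable layer contributes three robots, or at least two if there is a dummy cell. In either case, **at least half of its assigned robots go to short lines**.

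*Step 4: Counting.* A *plan* lists the rectangles $P$, their lines, and the number $j_\ell$ of robots assigned to each line. Given $z$, there are $e^{O(\lambda^4)}=N^{o(1)}$ plans. Fix a plan satisfying the counting conditions of Step 3. Let $M=O(\lambda^2)$ be its number of lines and $j=\sum_\ell j_\ell$.

For a line $\ell$, use Euclidean coordinates $(x,y)$ with $\ell$ as the $x$-axis and the origin in $\ell\cap R$. Apply the map
$$(x,y)\mapsto(x,\ x^2+y^2),$$
a projection of the standard paraboloid lifting [10]. If a robot's cell contains $(t,0)$, that robot minimizes $x^2+y^2-2tx$ among all robots. This is a linear function of its image. So, outside a null set, the images of the robots assigned to $\ell$ are in convex position.

Let $y_0$ be the distance guaranteed by (L2). On $|y|\ge y_0$, the map is at most two-to-one with Jacobian at least $2y_0$ in absolute value. It therefore sends area measure to a measure of density at most $1/y_0$.

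The image of $R$ lies in a rectangle of height $O(a^2)$ and width $O(a)$. The width is $O(b)$ if $\ell$ is short. Let $\alpha_\ell$ be the area of this rectangle divided by $y_0$. Since $a\le\rho$,
$$\alpha_\ell\le\frac baX\ \text{ for short lines},\qquad\alpha_\ell\le\frac abX\ \text{ for all lines},\qquad X=C\rho^2H=\Lambda\lambda^{O(1)}.$$
By the last sentence of Step 3, the factors $b/a$ compensate for the factors $a/b$ within each group. Hence $\prod_\ell\alpha_\ell^{j_\ell}\le X^j$.

Now count the choices of disjoint sets of robots, of sizes $j_\ell$, that lie in the prescribed regions and have images in convex position. By (2), their expected number is at most
$$\prod_\ell\frac{(2\alpha_\ell)^{j_\ell}}{j_\ell!}\cdot\frac{16^{j_\ell}}{(j_\ell!)^2}\le\frac{(32XM^3)^j}{(j!)^3}=e^{-(2-o(1))j\lambda}.\tag{3}$$
Here we used $\prod j_\ell!\ge j!/M^j$, $j=\Theta(\Lambda)$ and $\ln\Lambda\sim\lambda$.

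Without a dummy cell, $j\ge3n-o(\Lambda)$. Then (3) is at most $N^{-1-6\varepsilon+o(1)}$, and there are $O(N)$ choices of $z$. With a dummy cell, $j\ge2n-o(\Lambda)$. Then (3) is at most $N^{-2/3}$, and there are only $O(\rho\sqrt N)$ choices of $z$. In both cases, the sum over $z$ and over plans tends to zero. ∎

### C. Proof of Theorem 2

*Lower bound.* Apply Lemma 4 with $\varepsilon/2$. For each robot $v$, the set $U_n$ contains a curve from $v$ to a point at distance $\rho$. By Lemma 3(3), $v$ is within
$$n=\lceil(\tfrac16+\tfrac\varepsilon2)\Lambda\rceil\le(1-\varepsilon)K$$
hops of an anchored robot.

Let $t=\min\{\lfloor\varepsilon K/(2h)\rfloor,L/w\}$. A *window* $\Gamma$ is a $t\times t$ array of boxes. Put $\mathcal A_\Gamma=\bigcup_{\beta\in\Gamma}\mathcal A_\beta$ and $r=\lfloor t^2w^2/72\rfloor$, so that $|\mathcal A_\Gamma|\ge2r$. Since $2th\le\varepsilon K$, Lemma 3(1) gives two facts.

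- Every robot is within $K$ hops of all of $\mathcal A_\Gamma$ for some window $\Gamma$.
- If $\Gamma'$ is $\Gamma$ shifted by one box, then every robot of $\mathcal A_\Gamma$ is within $K$ hops of all of $\mathcal A_{\Gamma'}$.

Suppose that $\mathcal S\ne\emptyset$ and $\mathcal X_{\mathcal S}^r=\emptyset$ in $\mathcal G_{\Delta K}$. By the first fact, some window satisfies $|\mathcal A_\Gamma\setminus\mathcal S|<r$. Then $\mathcal A_\Gamma$ contains a member of $\mathcal S$, so the second fact passes the inequality to the neighboring windows, and hence to all windows. Thus $\mathcal S$ contains more than half of every $\mathcal A_\Gamma$.

Two disjoint sets cannot both do this. Therefore $r_K\ge r\ge c\varepsilon^2\min\{K^2,N\}$, and Lemma 1 gives the bound for $F_K$.

*Upper bound.* By Lemma 1, it suffices to find a robot with $O(K^2)$ neighbors when $K\le cL$, since $N=O(K^2)$ otherwise. We use a standard percolation argument, as in [8]. Let $v$ be the robot nearest the center. Tile the plane with squares of large constant side $\kappa$. For $c$ small enough, all tiles counted below lie in $\mathcal W$.

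Call a tile *exposed* if there is an empty tile within distance $10\kappa$ of it. Every Delaunay edge is the diameter of an empty open half-disk, and so is each of its subsegments. A half-disk of diameter $10\kappa$ contains a tile. So an edge longer than $10\kappa$ meets only exposed tiles. Any other edge meets at most $144$ tiles.

Suppose a path of at most $K$ edges from $v$ leaves $B(v,600\kappa K)$. It then meets a self-avoiding chain of $j=288K$ touching tiles starting at the tile of $v$, and at least half of them are exposed. So at least $c_1j$ of the at most $C_1j$ tiles within $10\kappa$ of the chain are empty, where $c_1,C_1>0$ do not depend on $\kappa$. By (1), the probability that this happens and (E1) holds is at most
$$O(D^2)\,8^j\,2^{C_1j}e^{-c_1j\kappa^2}\le O(D^2)e^{-j}$$
for large $\kappa$. The sum over $K\ge\Lambda/6$ tends to zero. Finally, (1) shows that whp the central disk of radius $600\kappa K+D$ holds $O(K^2)$ robots for all these $K$. ∎

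## Appendix B. Proof: $(3-o(1))K$-Robustness

A *chord* is an interior edge of $\mathcal G_\Delta$ with both endpoints on the convex hull. Let $\chi$ be the largest number of vertex-disjoint chords.

**Lemma 5.** $\mathbb E\chi=O(1)$.

*Proof.* Deleting the endpoints of a chord disconnects $\mathcal G_\Delta$. On the other hand, $\mathcal W$ stays connected after removing two disjoint convex cells, each of which meets at most one side. So every chord either has an endpoint whose cell meets two sides, or joins two hull vertices whose cells meet. We bound the expected numbers of such robots and such pairs.

Condition on a robot at $p$, or on robots at $p$ and $p'$. If the cell of $p$ reaches distance $t$ from $p$, then $B(q,t)$ is empty for some $q\in\mathcal W$ with $\|q-p\|=t$. A $t/2$-net of the possible $q$ has bounded size, so this has probability at most $Ce^{-ct^2}$. A cell meeting two sides reaches at least half the distance from $p$ to the nearest corner. Integrating over $p$ gives $O(1)$ such cells in expectation.

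If $p$ is a hull vertex, one of the four open axis-parallel quadrants at $p$ is empty. This has probability at most $4e^{-cxy}$, where $x,y$ are the distances from $p$ to the nearest vertical and horizontal sides. The probability of an intersection of three events is at most the geometric mean of their probabilities. So the expected number of pairs of hull vertices with meeting cells is at most
$$C\iint f(p)f(p')e^{-c\|p-p'\|^2}\,dp\,dp'\le C\sum_Y\Big(\int_Yf\Big)^2,\qquad f(p)=e^{-cxy},$$
where $Y$ ranges over the unit grid squares. For $Y=[i,i+1]\times[j,j+1]$, measured from the nearest corner, $\int_Yf$ is $O(1/(1+i+j))$ if $ij=0$, and at most $e^{-cij}$ otherwise. The sum is therefore bounded. ∎

**Lemma 6.** *Under the assumptions of Theorem 3, there is $j=o(K)$ such that whp some robot $z$ has at least $6K$ robots within $j$ hops.*

*Proof.* If $K>\Lambda/31$, take $j=\lceil h\rceil$ and any $z\in\mathcal A_\beta$. Lemma 3 applies, since $w^2/36\ge6\Lambda$.

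Otherwise take $j=1$ and $n=\lfloor\Lambda/5\rfloor\ge6K$. Let $q_1,\dots,q_n$ be equally spaced on the unit circle. Consider the pattern with one robot within $n^{-2}$ of each of $0,q_1,\dots,q_n$ and no other robot in $B(0,2)$.

The function $\psi(x)=\|x\|^2-x\cdot q_i$ vanishes at $0$ and $q_i$. It is at least $8/n^2$ at the other $q_k$ and outside $B(0,2)$. Moving from an ideal point to its robot changes $\psi$ by less than $4/n^2$. So the disk $\{\psi<4/n^2\}$ holds only the central robot and the robot near $q_i$. The central robot thus has at least $n$ neighbors.

In the Poisson model, this pattern has probability at least $N^{-4/5-o(1)}$. As in Theorem 1, whp some translate of it occurs. ∎

*Proof of Theorem 3.* By Lemma 5 and Markov's inequality, whp $\chi\le\sqrt K$. Take $z$ and $j$ from Lemma 6. Given disjoint nonempty $\mathcal S_1,\mathcal S_2$, one of them, say $\mathcal S$, omits at least $3K$ of the robots within $j$ hops of $z$. Let $u\in\mathcal S$ be closest to $z$, and let $u=x_0,x_1,\dots,x_d=z$ be a shortest path. If $d\le K-j$, then $u$ has $3K$ neighbors outside $\mathcal S$ in $\mathcal G_{\Delta K}$. So assume $d>K-j$.

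For $3\le i\le K-j$, the robots exactly $i$ hops from $u$ separate $u$ from $z$ in $\mathcal G_\Delta$. Let $\mathcal T_i$ be a minimal subset of them that still does so. It contains $x_i$. By minimality, each $p\in\mathcal T_i$ has neighbors in the components of both $u$ and $z$ in $\mathcal G_\Delta-\mathcal T_i$.

As in [1], we use the fact that the neighbors of $p$ form a cycle, or a path between its two hull neighbors if $p$ is on the hull. Deleting $\mathcal T_i$ disconnects this cycle or path. So an interior $p$ has at least two neighbors in $\mathcal T_i$, and a hull vertex $p$ is joined to $\mathcal T_i$ by an interior edge. The component of $x_i$ in the subgraph induced by $\mathcal T_i$ is therefore either a single chord or has at least three vertices.

The sets $\mathcal T_i$ are disjoint, so the first alternative occurs for at most $\chi$ values of $i$. In the second, three robots of $\mathcal T_i$ are within two hops of $x_i$. They are within $d-i+2<d$ hops of $z$, so they are not in $\mathcal S$. Thus in $\mathcal G_{\Delta K}$ the robot $u$ has at least
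$$3(K-j-2-\chi)=(3-o(1))K$$
neighbors outside $\mathcal S$. This proves the bound for $r_K$, and Lemma 1 gives the bound for $F_K$. ∎
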